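# Sharp Limits for Hint-guided Crowdsourcing: When Multiplicative Payments Are Unique and When They Are Beaten

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hints can improve crowdsourced labels, provided that workers open them only when they need them. Han et al. (2019) proposed a multiplicative payment for binary questions, and stated that it is the unique incentive-compatible choice satisfying a mild no-free-lunch axiom, at one particular confidence threshold. We determine what payments can achieve in their setting, for any number of options, of questions, and of gold standard questions $G$. Workers maximize expected payment, may act adaptively, hold independent beliefs across questions, and reach confidence at least $T$ after a hint. They should open the hint when their confidence is below $a$, where $a\le T$, and answer directly when it is above $b$.

No mechanism achieves $a=b$, so the earlier statement needs correction. Under the mild axiom, a mechanism exists if and only if $a\le bT$, and it is unique if and only if $a=bT$. For the weaker axiom that tolerates $K$ errors, we find the exact limit on $a/b$ among monotone mechanisms. Dropping monotonicity moves this limit by $O(G^{-1/2})$ for fixed $T$. With no axiom, we find the exact exponential rate in $G$ of the least possible payment to spammers. A multiplicative payment with a cap on errors attains this rate. When $b$ is close enough to $a$, every purely multiplicative mechanism pays spammers exponentially more.

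**Keywords:** Crowdsourcing · Mechanism design · Incentive compatibility · Quality control

## 1 Introduction

Supervised learning consumes many labels, and crowdsourcing is a common way to obtain them. Crowd workers are seldom experts, and some do not read the questions at all. A requester can respond by changing the interface and the payment, so that careful work becomes the most profitable behavior.

One such interface lets workers skip questions (Shah and Zhou, 2015), at the cost of leaving hard questions unlabeled. The hint-guided approach of Han et al. (2019) avoids this loss. An unsure worker opens a hint and then answers, while a discount on hinted answers discourages confident workers from doing the same. The number of opened hints then indicates the quality of the worker.

The main theorem of Han et al. concerns binary questions and hints that give confidence at least $T\in(5/8,1)$. Workers should open a hint exactly when their confidence is below $1/2+\epsilon$. The theorem says that a certain multiplicative payment is incentive compatible and satisfies a mild no-free-lunch axiom if and only if $\epsilon=T-\sqrt{T^2-1/4}$. This leaves the requester no choice of threshold, and multiple-choice questions are left open. Moreover, a worker who maximizes expected payment need not follow that threshold (Section 3.2).

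The underlying difficulty is that the requester knows only a lower bound on how much a hint helps. We therefore prescribe the behavior of the worker outside a band $[a,b]$ of confidences, and ask how narrow the band can be and what narrowing it costs. Table 1 compares the two treatments.

**Table 1.** The statement of Han et al. (2019) and our results.

| | Han et al. | This paper |
|---|---|---|
| Options per question | $2$ | any $M\ge2$ |
| Hint guarantee | $T\in(5/8,1)$ | any $T\in(1/M,1)$ |
| Target behavior | one exact threshold | any band $[a,b]$ with $a\le T$; exact thresholds are impossible |
| Mild no-free-lunch | one product formula | exact conditions for existence and uniqueness among all mechanisms |
| $K$ tolerated errors | not treated | exact limit among monotone mechanisms |
| Payment to spammers | discussed and measured | optimal exponent among all mechanisms |

All our results assume workers who maximize expected payment and have independent beliefs across questions. They may work in any order and adapt to the hints they have seen. Our contributions are the following.

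- We characterize existence and uniqueness under the mild no-free-lunch axiom (Theorem 1). The payment is not assumed to be symmetric, monotone or multiplicative.
- We show that narrower bands force the requester to forgive errors. For monotone mechanisms we determine exactly how many, for every $G$ (Theorem 2).
- For every fixed band with $a<b$ and $a\le T$, we determine the optimal exponent of the payment to spammers (Theorem 3). For narrow bands it is strictly better than the exponent obtained by multiplying copies of any one-question mechanism.

Section 2 reviews related work and Section 3 gives the model. Section 4 presents the mechanism and the theorems. Section 5 evaluates the formulas on an example, and Section 6 concludes. The proofs are in the Appendix.

## 2 Related Literature

### 2.1 Post-Processed Approach

Many methods infer true labels from noisy ones after collection (Dawid and Skene, 1979), or identify spammers from their answers (Raykar and Yu, 2012). These methods can be applied to labels collected with our mechanisms.

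### 2.2 Pre-Processed Approach

Shah and Zhou (2015) introduced the no-free-lunch axiom. For the skip interface they proved that a multiplicative payment is the only incentive-compatible one satisfying it, and that this payment minimizes the expenditure on spammers. Frongillo and Kash (2012) give a convex-analytic proof of the uniqueness, and Shah, Zhou and Peres (2015) obtain analogous results for approval voting. Our uniqueness proof follows the plan of Shah and Zhou, which extracts linear constraints from workers near a threshold and then applies induction. Here the constraints are inequalities, and we must show that they are tight.

For self-correction, Shah and Zhou (2016) proved that exact incentive compatibility is impossible. They then relaxed it by a margin and obtained a unique mechanism under a no-free-lunch axiom. We borrow the idea of a margin from them. The interface, the four evaluation states and the mild and harsh axioms used below are due to Han et al. (2019), which is the closest work.

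### 2.3 Incentives for Acquiring Information

Scoring rules can reward costly information acquisition (Chen and Yu, 2021; Papireddygari and Waggoner, 2022), and Yin, Su and Li (2026) study the effort of workers with AI assistance. In those works effort is hidden and should be encouraged. Opening a hint is observed, and should be encouraged for some workers and discouraged for others.

Hartline, Shan, Li and Wu (2022) inflate the scores of separate tasks, truncate their sum, and use concentration to preserve incentives. Our construction for Theorem 3 applies a similar idea to a product, with concentration under a payment-weighted distribution.

## 3 Problem Setup

### 3.1 Hint-guided Approach

#### 3.1.1 Hybrid-stage Setting

A worker answers $N$ questions, each with $M\ge2$ options of which one is correct. Her belief about question $i$ is a finitely supported joint distribution of the correct option $Y_i$ and the content $\xi_i$ of the hint. The requester does not know this distribution. Her confidences in the main stage and in the hint stage are
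$$p_i=\max_{\ell}\Pr(Y_i=\ell),\qquad q_i=\max_{\ell}\Pr(Y_i=\ell\mid \xi_i).$$

At each step she either opens the hint of an unanswered question or submits a final answer. A *strategy* makes these choices using everything she has seen and private randomness. She receives no feedback on her answers. There are finitely many deterministic strategies, so an optimal strategy exists.

The requester wants hint $i$ to be opened if $p_i<a$ and left closed if $p_i>b$. Unless stated otherwise,
$$1/M<a\le b<1,\qquad a\le T<1,$$
where $T$ is the guarantee in Assumption 2. The condition $a\le T$ says that a hint is demanded only from workers whom it is sure to help.

#### 3.1.2 Model Assumption

**Assumption 1.**

(A) The requester knows the answers to $G$ gold standard questions, $1\le G\le N$. Their positions form a uniformly random set, hidden from the worker and independent of everything else.

(B) The worker maximizes her expected payment.

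(C) Under her belief, the pairs $(Y_i,\xi_i)$ are independent.

**Assumption 2.** For every $i$, we have $q_i\in[T,1]$ with probability one.

Independence is also assumed by Shah and Zhou (2015). Assumption 2 is the hint guarantee of Han et al., with the endpoint $1$ included and without the restriction $T>5/8$. Both assumptions are in force throughout.

#### 3.1.3 Payment Mechanism

Each gold answer is evaluated to a state in $\mathcal X=\{\mathbb D_+,\mathbb D_-,\mathbb H_+,\mathbb H_-\}$. The letter records whether the answer was direct or hinted, and the sign records whether it was correct. A *mechanism* is a function
$$f:\mathcal X^G\to[0,1],\qquad f(\mathbb D_+,\dots,\mathbb D_+)=1.$$
The worker receives $\mu_{\min}+(\mu_{\max}-\mu_{\min})f$, where $\mu_{\min}<\mu_{\max}$. Thus a perfect worker receives the full budget.

A mechanism is *monotone* if changing $\mathbb D_+$ to $\mathbb D_-$, or $\mathbb H_+$ to $\mathbb H_-$, never increases it. It is *purely multiplicative* if $f(x)=\prod_jg(x_j)$ for some $g:\mathcal X\to[0,\infty)$. We write $n(x)$ for the number of hinted entries of $x$ and $w(x)$ for the number of entries equal to $\mathbb H_-$.

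Let $D_p$ be the lottery that gives $\mathbb D_+$ with probability $p$ and $\mathbb D_-$ otherwise, and define $H_q$ likewise. For $G$ independent lotteries, let $v(y_1,\dots,y_G)$ be the expectation of $f$. For a profile $y$ of $N$ lotteries, put
$$V(y)=\binom NG^{-1}\sum_{|S|=G}v(y_S),$$
where $y_S$ lists the entries indexed by $S$ in increasing order. Both functions are affine in each lottery.

Any strategy ends in a random profile $y$. Its $i$th entry records whether hint $i$ was opened and the conditional probability that answer $i$ is correct. Given her private randomness, the worker's history specifies only the contents of the opened hints. The labels are therefore conditionally independent given the history, and her expected payment is $\mathbb E\,V(y)$.

### 3.2 Need for a Band

The mechanism of Han et al. is purely multiplicative, with $g(\mathbb D_+)=1$, $g(\mathbb D_-)=g(\mathbb H_-)=0$ and
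$$g(\mathbb H_+)=\frac{1/2-\epsilon_{\min}}{2T-1},\qquad \epsilon_{\min}=T-\sqrt{T^2-1/4}.$$
These values make two pricing constraints in their Proposition 1 tight. However, those constraints do not ensure the intended ordering of expected payments.

Take their choice $T=3/4$. Then $1/2+\epsilon_{\min}\approx0.691$ and $g(\mathbb H_+)\approx0.618$. A worker with confidence $0.65$ is meant to open the hint. Her expected factor is $0.65$ if she answers directly, and less than $0.62$ even if the hint reveals the answer.

So their Theorem 1 does not hold when incentive compatibility means that maximizing expected payment produces the threshold behavior. Corollary 1 below shows that no other payment repairs this. Our Theorem 1 accordingly replaces their statement with one about bands.

## 4 Hint-guided Payment Mechanism

Section 4.1 states the design goals. Section 4.2 gives the mechanism and determines when the goals can be met. Section 4.3 treats the payment to spammers.

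### 4.1 Design Principles

**Definition 1 (Incentive Compatibility).** A mechanism is *incentive compatible* for the band $[a,b]$ if, for all beliefs satisfying Assumptions 1 and 2, every optimal strategy almost surely does the following on each question $i$:

1. It submits a most likely option, given what the worker has seen.
2. It opens the hint if $p_i<a$.
3. It does not open the hint if $p_i>b$.

**Definition 2 ($K$-tolerant No-free-lunch Axiom).** We have $f(x)=0$ whenever $x$ contains no $\mathbb D_+$ and has more than $K$ wrong answers.

The case $K=0$ is exactly the *mild* axiom of Han et al., and $K=-1$ is their *harsh* axiom. The case $K=G-1$ only denies payment when every gold answer is wrong.

### 4.2 Proposed Payment Mechanism

We first translate Definition 1 into pricing constraints. Call a list of lotteries *regular* if each entry is $H_q$ with $q\ge T$ or $D_p$ with $p>b$. Call it *admissible* if each entry is $H_q$ with $q\ge T$ or $D_p$ with $p\ge1/M$.

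**Proposition 1.** *For a question $i$ and lotteries $y_{-i}$ on the other questions, let $d_\pm=V(\mathbb D_\pm,y_{-i})$ and $h_\pm=V(\mathbb H_\pm,y_{-i})$. Consider the constraints*

*(A) $d_+>d_-$ and $h_+>h_-$;*

*(B) $h_+\le b\,d_++(1-b)\,d_-$;*

*(C) $a\,d_++(1-a)\,d_-\le T\,h_++(1-T)\,h_-$.*

*An incentive-compatible mechanism satisfies (A)–(C) for every $i$ and every regular $y_{-i}$. Conversely, a monotone mechanism that satisfies them for every $i$ and every admissible $y_{-i}$ is incentive compatible.*

Constraint (B) keeps a confident worker away from the best possible hint. Constraint (C) attracts an unsure worker to the worst possible hint. Together they force a mechanism to pay for wrong hinted answers, to an extent measured by
$$\theta=\max\{0,\;1-bT/a\}.$$

**Proposition 2.** *Let $f$ be incentive compatible, and let $X$ have $G$ independent entries with law $H_T$. Then $a<b$, and*
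$$Z:=\mathbb E f(X)\ge a^G,\qquad m(f):=\frac{\mathbb E[f(X)\,w(X)]}{Z}\ge\theta G.$$

**Corollary 1.** *No mechanism is incentive compatible when $a=b$. No incentive-compatible mechanism satisfies the harsh axiom.*

Proposition 2 says that the payment-weighted error rate on hinted answers is at least $\theta$. This suggests forgiving errors up to about that rate and paying nothing beyond it. All our constructions have this form.

> **Algorithm 1: Capped Multiplicative Mechanism**
>
> **Inputs:**
> 1. Scores $1\ge g_+>g_-\ge0$ for correct and wrong hinted answers.
> 2. Cap parameters $\kappa\ge0$ and $L\ge0$.
> 3. The evaluations $x\in\mathcal X^G$ of the gold answers.
>
> **Payment:**
>
> 4. If $x$ contains $\mathbb D_-$, or if $w(x)>\kappa\,n(x)+L$, set $f(x)=0$. Otherwise set $f(x)=g_+^{\,n(x)-w(x)}g_-^{\,w(x)}$, with $0^0=1$.

*Remark 1.* Algorithm 1 is monotone. When the cap can bind, the value of a hint on one question depends on what the worker has learned about the others. This is why Proposition 1 has to cover adaptive strategies.

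**Theorem 1.** *An incentive-compatible mechanism satisfying the mild no-free-lunch axiom exists if and only if $a\le bT$. It is unique if and only if $a=bT$, in which case it is*
$$f(x)=b^{\,n(x)}\,\mathbf 1\{x\text{ has no wrong answer}\}.$$

*Remark 2.* Take $M=2$, any $T\in(1/2,1)$, and $b=1/2+\epsilon$. Some $a>1/2$ is feasible under the mild axiom exactly when $\epsilon>(1-T)/(2T)$. For each such $\epsilon<1/2$, the largest feasible $a$ is $T(1/2+\epsilon)$, and it forces $g(\mathbb H_+)=1/2+\epsilon$. The requester thus has an interval of choices for $\epsilon$, each with its own unique mechanism.

*Remark 3.* Corollary 1 and Theorem 1 remain true if $a>T$. An incentive-compatible mechanism then stays incentive compatible when $T$ is replaced by $a$, since this only removes possible beliefs. Corollary 1 applies, and the mild axiom would require $a\le ba$, which is false.

Bands with $a/b>T$ require a weaker axiom. Let $F_n(k)=\Pr\{\mathrm{Bin}(n,1-T)\le k\}$, and put
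$$R_{G,K}=\frac{F_G(K)}{F_{G-1}(K)}.$$
Note that $R_{G,0}=T$ is the limit in Theorem 1.

**Theorem 2.** *Let $1\le K\le G-1$.*

*(i) A monotone incentive-compatible mechanism satisfying the $K$-tolerant axiom exists if and only if $a/b<R_{G,K}$. In that case one is given by Algorithm 1 with*
$$\kappa=0,\qquad L=K,\qquad g_+=b,\qquad g_-=\frac{\max\{0,\,a-bT\}}{R_{G,K}-T}.$$

*(ii) If any incentive-compatible mechanism, monotone or not, satisfies the $K$-tolerant axiom, then*
$$\frac ab\le\min\Big\{1,\frac{TG}{G-K}\Big\}\le R_{G,K}+\sqrt{\frac{1-T}{TG}}.$$

### 4.3 No Compatible Mechanism Has a Better Exponent

We now drop Definition 2 and measure free lunches directly. A *spammer* opens any set of hints she likes and chooses every answer uniformly at random. Her best expected payment is
$$\mathrm{Sp}(f)=\max\big\{V(y):y\in\{D_{1/M},H_{1/M}\}^N\big\}.$$
Put $\alpha=a/(MT)$ and $\lambda=(M-1)T/(1-T)>1$, and define
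$$\sigma=\max\Big\{\frac1M,\ \alpha\lambda^{\theta}\Big\},\qquad \sigma_\times=\max\Big\{\frac1M,\ \alpha(1-\theta+\theta\lambda)\Big\}.$$

**Theorem 3.** *Let $a<b$, so that $\theta<1-T$.*

*(i) Every incentive-compatible mechanism has $\mathrm{Sp}(f)\ge\sigma^G$.*

*(ii) Let $G>2/(1-T-\theta)$ and $\delta=1/G$. Algorithm 1 with*
$$\kappa=\theta+2\delta,\quad L=1+\sqrt{\tfrac12G\ln(G+1)},\quad g_+=\frac{(1+\delta)a(1-\kappa)}{T},\quad g_-=\frac{(1+\delta)a\kappa}{1-T}$$
*is incentive compatible and has $\mathrm{Sp}(f)\le e\,\lambda^{L+2}\sigma^G$.*

*(iii) The minimum of $\mathrm{Sp}(f)$ over purely multiplicative incentive-compatible mechanisms is exactly $\sigma_\times^G$.*

For fixed $M,T,a,b$, the least payment to spammers is therefore $\sigma^Ge^{O(\sqrt{G\log G})}$, uniformly in $N\ge G$.

*Remark 4.* The two rates contain a geometric and an arithmetic mean of the same two numbers. Hence $\sigma<\sigma_\times$ exactly when $a>bT$ and $\sigma_\times>1/M$. As $b\downarrow a$ we have $\theta\to1-T$ and $\sigma_\times\to a>1/M$. So for every $a$ and all $b>a$ close enough to it, purely multiplicative mechanisms lose an exponential factor. This contrasts with the skip interface, where they are optimal (Shah and Zhou, 2015).

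*Remark 5.* The mechanism in (ii) satisfies the $K$-tolerant axiom with $K=\lfloor\theta G+L+2\rfloor$. Proposition 2 forces $K\ge\theta G$ for every incentive-compatible mechanism. A single mechanism thus attains both the optimal spammer exponent and the optimal limiting fraction $\theta$ of tolerated errors.

## 5 Numerical Illustration

The numbers below are evaluations of our formulas; we ran no experiments with workers. We take $M=2$ and $T=3/4$, the value of $T$ used by Han et al.

**Table 2.** The limit on $a/b$ for monotone mechanisms when $G=10$.

| $K$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $R_{10,K}$ | 0.7500 | 0.8125 | 0.8750 | 0.9300 | 0.9693 | 0.9902 |

Consider the band $[0.68,0.70]$, which contains their intended threshold $0.691$. Here $a/b\approx0.9714$. With ten gold questions, the least tolerance that a monotone mechanism can have is $K=5$.

For the same band, $\theta\approx0.228$ and $\lambda=3$. The best purely multiplicative mechanism pays a spammer $0.66^G$, whereas the optimal base is $\sigma\approx0.582$.

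## 6 Conclusions

When hints come only with a lower bound $T$ on the confidence they give, the ratio $a/b$ determines what payments can do. The mild no-free-lunch axiom can be met up to $a/b=T$, where it singles out one multiplicative mechanism. Between $T$ and $1$, a fraction $1-bT/a$ of errors must be tolerated, and a capped product attains the optimal exponent against spammers. The ratio $1$ cannot be reached.

Open questions include the exact limit in Theorem 2 without monotonicity and the subexponential factor in Theorem 3. It would also be useful to treat hints that carry information about several questions, which Assumption 1(C) excludes.

## Appendix

### A. Proof of Proposition 1

**Test beliefs.** Let $1/M\le p\le q\le1$ with $q\ge T$. Let the hint take values in $\{1,\dots,M\}$. Given $\xi=\ell$, option $\ell$ is correct with probability $q$, and the other options are equally likely. Let $\Pr(\xi=1)=t$, with the other values equally likely. As $t$ runs from $1/M$ to $1$, the prior confidence runs continuously from $1/M$ to $q$. So some belief has prior confidence $p$ and posterior confidence identically $q$. Call it type $(p,q)$.

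**Necessity.** Fix a regular $y_{-i}$. For $j\ne i$, give question $j$ type $(1/M,q)$ if $y_j=H_q$, and type $(p,\max\{p,T\})$ if $y_j=D_p$. Every optimal strategy then produces $y_{-i}$.

Give question $i$ type $(p,q)$ with $p>b$. The optimal payment is $V(D_p,y_{-i})$. Submitting a less likely option must be strictly worse, so $d_+>d_-$. Opening the hint gives $V(H_q,y_{-i})$, which cannot be better. Letting $q\uparrow1$ and $p\downarrow b$ gives (B).

Next give question $i$ type $(p,T)$ with $p<a$. The optimal payment is $V(H_T,y_{-i})$. Submitting a less likely option after the hint must be strictly worse, so $h_+>h_-$. Answering directly gives $V(D_p,y_{-i})$. Letting $p\uparrow a$ gives (C).

**Sufficiency.** Fix an optimal strategy, with random final profile $y$. We verify the three requirements of Definition 1.

1. Run the same strategy, but replace each submitted answer by a most likely one. The resulting profile $y^*$ is admissible. Whenever $y_i\ne y_i^*$ for some $i$, monotonicity and (A) give
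$$V(y)\le V(y_i,y^*_{-i})<V(y^*).$$
Optimality forces $y=y^*$ almost surely. In particular, $y$ is admissible.

2. Suppose $p_i<a$. Whenever the strategy is about to answer $i$ directly, open the hint and submit a most likely option. Then continue as the original strategy would, ignoring that hint. This leaves $y_{-i}$ unchanged. By (A) and (C),
$$V(H_{q_i},y_{-i})\ge V(H_T,y_{-i})\ge V(D_a,y_{-i})>V(D_{p_i},y_{-i}).$$
So a direct answer to $i$ has probability zero.

3. Suppose $p_i>b$. Privately draw an independent copy of $\xi_i$, and simulate the strategy with this copy in place of the real hint. Follow the simulation on all other questions, but answer $i$ directly with a most likely option. The simulated profile has the same law as $y$, and the real profile is obtained by replacing its $i$th entry with $D_{p_i}$. By (A) and (B), for every $q$,
$$V(D_{p_i},y_{-i})>V(D_b,y_{-i})\ge V(H_1,y_{-i})\ge V(H_q,y_{-i}).$$
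So opening hint $i$ has probability zero. ∎

### B. Proof of Proposition 2 and Corollary 1

Give every question type $(p,T)$ with $p<a$. The optimal payment is $Z$, and answering everything directly gives $v(D_p,\dots,D_p)\ge p^G$. Letting $p\uparrow a$ gives $Z\ge a^G$.

For $s\in\mathcal X$, let $\bar v(s)$ be the average over $j\le G$ of $v$ with $s$ in position $j$ and $H_T$ elsewhere. The average over $i\le N$ of $V$ with $s$ in position $i$ and $H_T$ elsewhere is
$$(1-G/N)\,Z+(G/N)\,\bar v(s).\tag{1}$$
Constraints (A)–(C) are preserved by averaging, by positive scaling, and by adding a common constant to the four numbers. Therefore they hold for $d_\pm=\bar v(\mathbb D_\pm)$ and $h_\pm=\bar v(\mathbb H_\pm)$. Also $Z=Th_++(1-T)h_-$.

Since $d_-\ge0$ and $(a/b)(1-b)\le1-a$, we obtain
$$\frac ab\,h_+\le a\,d_++\frac ab(1-b)\,d_-\le a\,d_++(1-a)\,d_-\le Z<h_+.$$
Thus $a<b$ and $h_+\le bZ/a$. Finally,
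$$(G-m(f))\,Z=\sum_{j=1}^G\mathbb E\big[f(X)\mathbf 1\{X_j=\mathbb H_+\}\big]=GTh_+,$$
which gives
$$G-m(f)\le GTb/a.\tag{2}$$
Together with $m(f)\ge0$, this proves the proposition. The harsh axiom would give $Z=0$, so the corollary follows. ∎

### C. A Criterion for Algorithm 1

**Lemma 1.** *Let $\bar t=(1-T)g_-/\big(Tg_++(1-T)g_-\big)$, so that $\bar t<1-T$. Suppose that for every $0\le n\le G-1$ and every sum $W$ of $n$ independent Bernoulli variables with means at most $\bar t$, the function $\pi(s)=\Pr(W\le\kappa n+s)$ satisfies*
$$g_+\pi(L+\kappa)\le b\,\pi(L),\qquad a\,\pi(L)\le Tg_+\pi(L+\kappa)+(1-T)g_-\pi(L+\kappa-1).\tag{3}$$
*Then Algorithm 1 is incentive compatible.*

*Proof.* Gold sets that omit question $i$ contribute a common constant to $d_\pm$ and $h_\pm$. By Proposition 1, it suffices to check (A)–(C) with $v$ in place of $V$, for one position and an admissible list on the other $G-1$ positions.

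Suppose this list has direct entries $D_{p_j}$ and $n$ hinted entries $H_{q_j}$. Put
$$C=\prod_{\text{direct}}p_j\prod_{\text{hinted}}\big(q_jg_++(1-q_j)g_-\big)>0,\qquad t_j=\frac{(1-q_j)g_-}{q_jg_++(1-q_j)g_-}\le\bar t.$$
Let $W$ be a sum of independent Bernoulli variables with means $t_j$. Expanding the expectation of $f$ gives
$$d_-=0,\quad d_+=C\pi(L),\quad h_+=Cg_+\pi(L+\kappa),\quad h_-=Cg_-\pi(L+\kappa-1).$$
Constraint (A) holds because $\pi$ is nondecreasing, $\pi(L)\ge\Pr(W=0)>0$ and $g_+>g_-$. Constraints (B) and (C) are (3). ∎

### D. Proof of Theorem 1

**Existence.** The mild axiom gives $m(f)=0$, so (2) yields $a\le bT$.

Conversely, let $a\le bT$. Use Algorithm 1 with $g_-=\kappa=L=0$ and any $g_+\in[a/T,b]$. The mild axiom holds. In Lemma 1 we have $W=0$, and (3) reads $g_+\le b$ and $a\le Tg_+$. If $a<bT$, this gives infinitely many mechanisms.

**Uniqueness.** Let $a=bT$, and let $f$ be incentive compatible and satisfy the mild axiom. Put $c=f(\mathbb H_+,\dots,\mathbb H_+)$ and
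$$f^*(x)=c\,b^{\,n(x)-G}\,\mathbf 1\{x\text{ has no wrong answer}\}.$$
Define $V^*$ from $f^*$ as $V$ is defined from $f$. Let $\eta=f-f^*$ and $\Delta=V-V^*$. In $f^*$, a lottery $D_p$ contributes the factor $p$ and a lottery $H_q$ contributes $bq$. Hence
$$V^*(D_b,\cdot)=V^*(H_1,\cdot),\qquad V^*(D_a,\cdot)=V^*(H_T,\cdot).\tag{4}$$

We prove by induction on $k$ that $\eta$ vanishes on all words in $\mathcal X^G$ with at most $k$ direct entries. The case $k=0$ follows from the axiom and the choice of $c$. Assume the claim for some $k<G$.

*Step 1: the constraints are tight.* Fix $i$ and a regular $y_{-i}$ with at most $k$ direct entries. By induction, $\Delta(H_q,y_{-i})=0$ for all $q$. Let $\psi(p)=\Delta(D_p,y_{-i})$, which is affine in $p$. Constraints (B) and (C), together with (4), give $\psi(b)\ge0\ge\psi(a)$.

Also $\psi(0)\ge0$. Indeed, gold sets that omit $i$ contribute zero by induction. Gold sets that contain $i$ have an entry $\mathbb D_-$, so on them $f^*=0\le f$. Since $0<a<b$, the three inequalities force $\psi\equiv0$.

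Thus $\Delta$ vanishes on all regular profiles with at most $k+1$ direct entries.

*Step 2: from lotteries to words.* Fix a set of at most $k+1$ direct positions. Then $\Delta$ is a polynomial in the $N$ probabilities that vanishes on a box with nonempty interior, so it vanishes identically. Setting the probabilities to $0$ or $1$ gives
$$\sum_{|S|=G}\eta(x'_S)=0\tag{5}$$
for every $x'\in\mathcal X^N$ with at most $k+1$ direct entries.

*Step 3: from $N$ positions to $G$.* Suppose $\eta(x)\ne0$ for some $x\in\mathcal X^G$ with at most $k+1$ direct entries. Choose such an $x$ whose initial run of $\mathbb H_+$ has the greatest length $r$, and write $x=\mathbb H_+^{\,r}z$. Apply (5) to $x'=\mathbb H_+^{\,r+N-G}z$.

A subword of length $G$ that uses all positions of $z$ equals $x$. Every other subword of length $G$ starts with at least $r+1$ copies of $\mathbb H_+$ and has at most $k+1$ direct entries, so $\eta$ vanishes on it. The sum in (5) is therefore $\binom{r+N-G}{r}\eta(x)\ne0$, a contradiction.

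This completes the induction, so $f=f^*$. The normalization $f(\mathbb D_+,\dots,\mathbb D_+)=1$ gives $c=b^G$. ∎

### E. Proof of Theorem 2

We use a consequence of the classical log-concavity of sums of Bernoulli variables, and include its proof.

**Lemma 2.** *Let $W$ be a sum of at most $G-1$ independent Bernoulli variables with means at most $1-T$. For $K\ge1$,*
$$\frac{\Pr(W\le K-1)}{\Pr(W\le K)}\ge r^*:=\frac{F_{G-1}(K-1)}{F_{G-1}(K)}.$$

*Proof.* For such a sum, write $P_k=\Pr(W\le k)$ and $r_k=P_{k-1}/P_k$ for $k\ge0$. Then $r_0=0$. Adding an independent Bernoulli variable of mean $t<1$ changes $r_k$, for $k\ge1$, to
$$r_k'=(1-\gamma)r_k+\gamma\,r_{k-1},\qquad \gamma=\frac{tP_{k-1}}{(1-t)P_k+tP_{k-1}}.$$
If $(r_k)$ is nondecreasing, then $r_{k-1}\le r'_k\le r_k$, so $(r'_k)$ is nondecreasing as well. Starting from $W=0$, we conclude that $(r_k)$ is always nondecreasing.

Since $\gamma$ increases with $t$, the ratio $r'_K$ is nonincreasing in $t$. Now pad $W$ to $G-1$ summands with variables of mean zero, and raise the means to $1-T$ one at a time. ∎

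**Part (i), sufficiency.** The identity $F_G(K)=TF_{G-1}(K)+(1-T)F_{G-1}(K-1)$ gives $R_{G,K}=T+(1-T)r^*>T$. If $a/b<R_{G,K}$, the stated scores satisfy $0\le g_-<b=g_+$.

The first inequality in (3) is an equality. By Lemma 2, the second follows from
$$Tb+(1-T)\,g_-\,r^*=Tb+\max\{0,a-bT\}\ge a.$$
A word with more than $K$ wrong answers either contains $\mathbb D_-$ or has $w>K$. So the axiom holds too.

**Part (i), necessity.** Let $\phi_k$ be the average of $f$ over the words in $\{\mathbb H_+,\mathbb H_-\}^G$ with exactly $k$ errors. The axiom gives $\phi_k=0$ for $k>K$. Adding a uniformly random new error to a uniformly random set of $k$ errors produces a uniformly random set of $k+1$ errors. Monotonicity therefore gives $\phi_k\ge\phi_{k+1}$.

Moreover, $\phi_0>\phi_1$. To see this, apply (A) with $H_1$ on all other questions and average over $i$ as in (1).

Let $B$ have the law $\mathrm{Bin}(G,1-T)$ conditioned on being at most $K$, and put $\bar m=\mathbb EB$. On $\{0,\dots,K\}$ the sequence $\phi$ is nonincreasing and not constant, so $\mathrm{Cov}(B,\phi_B)<0$. Hence
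$$m(f)=\frac{\mathbb E[B\phi_B]}{\mathbb E\phi_B}<\bar m.$$
Counting the correct answers position by position gives
$$G-\bar m=\frac{GT\,F_{G-1}(K)}{F_G(K)}=\frac{GT}{R_{G,K}}.\tag{6}$$
With (2), we get $GT/R_{G,K}<GTb/a$. That is, $a/b<R_{G,K}$.

**Part (ii).** The axiom gives $m(f)\le K$. Together with (2) and $a<b$, this proves the first inequality.

For the second, put $\mu=(1-T)G$ and $k^*=\min\{K,\mu\}$, and note that $\bar m\le k^*$. For $1\le k\le K$,
$$Tk\Pr(B=k)=(1-T)(G-k+1)\Pr(B=k-1).$$
Multiplying by $K+1-k$ and summing gives
$$T\,\mathbb E[B(K+1-B)]=(1-T)\,\mathbb E[(G-B)(K-B)].$$
After rearranging,
$$T\bar m=\mathbb E[(\mu-B)(K-B)]=(\mu-\bar m)(K-\bar m)+\mathrm{Var}\,B\ge(k^*-\bar m)^2.$$
Thus $k^*-\bar m\le\sqrt{T(1-T)G}$. Both $G-k^*$ and $G-\bar m$ are at least $TG$, so (6) yields
$$\min\Big\{1,\frac{TG}{G-K}\Big\}-R_{G,K}=\frac{TG}{G-k^*}-\frac{TG}{G-\bar m}\le\frac{k^*-\bar m}{TG}\le\sqrt{\frac{1-T}{TG}}.\qquad∎$$

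### F. Proof of Theorem 3

**Part (i).** A spammer who opens no hint answers all gold questions correctly with probability $M^{-G}$. So $\mathrm{Sp}(f)\ge M^{-G}$.

Now let her open every hint. At a word $x\in\{\mathbb H_+,\mathbb H_-\}^G$, the ratio of her probability to that of $X$ in Proposition 2 is $(MT)^{-G}\lambda^{w(x)}$. Define the probability distribution $\nu(x)=f(x)\Pr(X=x)/Z$. Her expected payment is
$$(MT)^{-G}\,Z\;\mathbb E_\nu\lambda^{w}\ \ge\ \alpha^G\,\mathbb E_\nu\lambda^{w}.\tag{7}$$
By Jensen's inequality and Proposition 2, $\mathbb E_\nu\lambda^w\ge\lambda^{m(f)}\ge\lambda^{\theta G}$. This proves (i).

**Part (ii), incentive compatibility.** The condition on $G$ gives $\kappa<1-T$, which is equivalent to $g_+>g_-$. We have $1-\kappa\le(1-\theta)(1-2\delta)$ and $(1+\delta)^2(1-2\delta)\le1$. Therefore
$$(1+\delta)\,g_+\le\frac{a(1-\theta)}T\le b,\qquad Tg_++(1-T)g_-=(1+\delta)\,a.\tag{8}$$
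In particular $g_+<1$, and in Lemma 1 we have $\bar t=\kappa$.

Hoeffding's inequality (Hoeffding, 1963) states that a sum of $n\ge1$ independent $[0,1]$-valued variables exceeds its mean by $s>0$ or more with probability at most $e^{-2s^2/n}$. Since $\mathbb EW\le\kappa n$ and $n\le G$,
$$\pi(L-1)\ge1-e^{-2(L-1)^2/G}=1-\frac1{G+1}=\frac1{1+\delta}.$$
This also holds trivially for $n=0$. All values of $\pi$ in (3) therefore lie in $[1/(1+\delta),1]$, and (8) gives both inequalities.

**Part (ii), payment to spammers.** Since $\lambda>1$, we have $\mathbf 1\{w\le\kappa n+L\}\le\lambda^{\kappa n+L-w}$. Consequently,
$$f(x)\le\lambda^L\,\mathbf 1\{x\text{ has no }\mathbb D_-\}\,(g_+\lambda^\kappa)^{n(x)-w(x)}(g_-\lambda^{\kappa-1})^{w(x)}.$$
In the expectation of the right side, each direct guess contributes the factor $1/M\le\sigma$. Each hinted guess contributes
$$\frac{g_+\lambda^\kappa+(M-1)g_-\lambda^{\kappa-1}}M=(1+\delta)\,\alpha\lambda^\kappa\le(1+\delta)\lambda^{2\delta}\sigma.$$
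For every gold set and every choice of hints, the expected payment is thus at most $\lambda^L(1+\delta)^G\lambda^2\sigma^G\le e\lambda^{L+2}\sigma^G$.

**Part (iii).** If $f$ is purely multiplicative, then $w$ has law $\mathrm{Bin}(G,t)$ under $\nu$, where $t=m(f)/G\ge\theta$. So (7) is at least $\alpha^G(1-\theta+\theta\lambda)^G$. With the bound $M^{-G}$, this gives $\mathrm{Sp}(f)\ge\sigma_\times^G$.

For equality, use Algorithm 1 with
$$\kappa=0,\qquad L=G,\qquad g_+=\frac{a(1-\theta)}T,\qquad g_-=\frac{a\theta}{1-T}.$$
The cap never binds, so the mechanism is purely multiplicative and every value of $\pi$ in (3) equals $1$. We have $g_-<g_+\le b$ and $Tg_++(1-T)g_-=a$, so Lemma 1 applies. A direct guess contributes the factor $1/M$, and a hinted guess contributes $\alpha(1-\theta+\theta\lambda)$. Hence $\mathrm{Sp}(f)=\sigma_\times^G$. ∎
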